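# The SVM Radius Margin Quotient Can Have Exponentially Many Local Minima in the Gaussian Kernel Width, Even on the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local optima, as functions of the kernel width, of two model selection criteria for the 2-norm SVM with radial Gaussian kernel and fixed finite regularization parameter $C$. Radius margin quotient and kernel polarization are known to behave alike in the limit of narrow kernels. We show that their worst-case multi-modality differs exponentially. Over datasets with at most $\ell$ examples, the largest number of local maxima of the polarization is $\Theta(\ell^2)$. The largest number of local minima of the radius margin quotient lies between $2^{\Omega(\ell)}$ and $2^{O(\ell\log\ell)}$, where the rate in the lower bound depends on $C$. Both lower bounds hold for inputs on the real line. Moreover, $O(m)$ collinear examples can be added to any class-balanced dataset so that the quotient has $2^m$ local minima. The examples are finely tuned, and the minima are shallow.

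## 1 Introduction

Let $(x_i,y_i)\in\mathbb R^n\times\{-1,+1\}$, $i=1,\dots,\ell$, be the training examples of a binary classification task. A support vector machine (SVM) with radial Gaussian kernel needs a kernel width $\sigma$. This width is commonly found by local search on a criterion such as the radius margin quotient [1] or the kernel polarization [2]. We ask how many local optima these criteria can have.

Glasmachers [3] proved that, in the absence of tied distances, both criteria have a local optimum at the boundary $\sigma\to0$ exactly if the two closest examples have different labels. He remarked that many further optima may exist, and that his proofs capture little of the true multi-modality. Multiple optima of model selection criteria have been observed in experiments [4, 5]. For the population objective of kernel ridge regression, Li and Ruan [6] construct one-dimensional distributions with several local minima, which correspond to different length scales in the data. We are not aware of an earlier super-linear lower bound for either of our two criteria.

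Exponential lower bounds are known for related quantities. Regularization paths of the SVM [7] and of the Lasso [8] can have exponentially many pieces, in examples whose dimension grows with $\ell$. Balcan and Sharma [9] make a piecewise constant loss in graph-based semi-supervised learning oscillate rapidly in a Gaussian width, by designing the pairwise distances. These constructions do not settle our question. A long solution path need not create local minima of the radius margin quotient (see Section 2), and on the line only $\ell-1$ distances are free.

We prove that the radius margin quotient can have exponentially many local minima on the line, all at essentially the same length scale (Theorem 4). The exponent is optimal up to a logarithmic factor (Theorem 5). For the polarization the exact order is $\ell^2$ in every input dimension (Theorem 6).

The main construction doubles the number of oscillations by folding, an idea familiar from ReLU networks [10]. Successive folds are connected through the effect underlying [3]: across a wide gap, the closest pair dominates all other kernel entries. The main work is to build a fold that passes a signal on, but neither responds to $\sigma$ directly nor leaves a trace of its own in the objective.

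## 2 Model Selection Objectives

We fix $0<C<\infty$ and write $c=1+1/C$ and $t=1/(2\sigma^2)$. As in [1, 3], the kernel matrix is
$$K_{ij}=g_t(x_i,x_j)+\delta_{ij}/C,\qquad g_t(x,z)=e^{-t\|x-z\|^2}.$$
If both classes are present, radius and margin are given by
$$R^2=c-\min\Big\{\beta^TK\beta:\ \beta\ge0,\ \sum_i\beta_i=1\Big\},$$
$$1/\gamma^2=\max\Big\{2\sum_i\alpha_i-\sum_{i,j}\alpha_i\alpha_jy_iy_jK_{ij}:\ \alpha\ge0,\ \sum_iy_i\alpha_i=0\Big\}.\tag{1}$$
The quotient $R^2/\gamma^2$ is to be minimized. The polarization $P=\sum_{i,j}y_iy_jK_{ij}$ and the kernel target alignment $\hat A=P/(\sum_{i,j}K_{ij}^2)^{1/2}$ [11] are to be maximized.

For general kernel matrices, $R^2$ is a maximum and $\gamma^2$ is a minimum of linear functions of $K$. The quotient is therefore quasi-convex in $K$ (compare [12]). In particular it is quasi-convex in $C$, however often the support vectors change.

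**Counting.** A *local minimum* is a point of $(0,\infty)$, or a compact interval of constancy, such that the objective is strictly larger immediately to its left and right. Local maxima are defined likewise. The proofs of Theorems 5 and 6 show that the objectives consist of finitely many monotone pieces.

A function *alternates $N$ times* if it takes non-zero values of alternating sign at $N+1$ increasing arguments. If an objective minus a constant alternates $N$ times, then it has at least $N/2-1$ local optima of each kind between these arguments.

**Separated unions.** The objectives are continuous in $K$, and alternation is a finite set of strict inequalities. This allows two simplifications inside the proofs. First, inputs may coincide, since they can be moved apart afterwards. The datasets in the theorems have pairwise distinct inputs. Second, we may form *separated unions* of datasets, whose kernel matrix is block diagonal by definition. They are approximated by placing the parts far from each other.

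Let $V$ be the maximum in (1) without the equality constraint, and let $U$ be the value of $V$ when all labels are set to $+1$. Optimizing the scale of $\alpha$ gives $R^2=c-1/U$. Both $U$ and $V$ are additive under separated unions, and both lie in $[1/c,\,C\ell]$.

Consider the separated union of a dataset with its label-reversed copy. The maximizer for $V$ is the same on both halves, so it satisfies the equality constraint. In terms of the values $U,V$ of one half, the union has
$$R^2/\gamma^2=(2c-1/U)\,V.\tag{2}$$

## 3 Properties of the Radial Gaussian Kernel on the Line

We use two standard facts.

**(Z)** Let $\lambda_i$ be distinct real numbers and $p_i$ non-zero real polynomials. Then $\sum_ip_i(x)e^{\lambda_ix}$ has at most $\sum_i(1+\deg p_i)-1$ real zeros, counted with multiplicity [13].

**(S)** Call a zero of a smooth map *regular* if the derivative there is surjective. If maps converge in $C^1$ near a regular zero of their limit, then they eventually have regular zeros converging to it. This follows from the inverse function theorem.

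A *chain* is a dataset on distinct nodes $x_i\in\mathbb R$ of two kinds. An *anchor* carries several examples, with both labels present. A *probe* carries one example. The leftmost node must be an anchor and is called "in". We write $A$ for the set of anchors and $J$ for the set of probes. Node $i$ carries $\nu_i$ examples with mean label $\eta_i$. Put
$$G_{ij}=g_t(x_i,x_j)+\frac{\delta_{ij}}{C\nu_i},\qquad W(b)=\max\{2b^T\xi-\xi^TG\xi:\ \eta_j\xi_j\ge0\text{ for }j\in J\}.$$
Maximizing over the anchor coordinates gives
$$W(b)=b_A^TG_{AA}^{-1}b_A+\Psi(Tb,M),\tag{3}$$
where
$$Tb=b_J-G_{JA}G_{AA}^{-1}b_A,\qquad M=G_{JJ}-G_{JA}G_{AA}^{-1}G_{AJ},$$
$$\Psi(r,M)=\max\{2r^T\zeta-\zeta^TM\zeta:\ \eta_j\zeta_j\ge0\text{ for }j\in J\}.$$
The functions $W$ and $\Psi$ are positively homogeneous of degree two in their vector argument. Their values and maximizers depend continuously on the vector and on the positive definite matrix.

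We call $r=T\eta$ the *residual*. It is a function of $t$ and of the vector $x$ of node positions. A chain is *resting* if the following conditions hold at $t=1$.

* **(R1)** The positions are a regular zero of $x\mapsto(r,\partial_tr)$.
* **(R2)** The vector $\xi=G_{AA}^{-1}\eta_A$ satisfies $|\eta_i-\xi_i/(C\nu_i)|<1$ for all $i\in A$.
* **(R3)** The maximizer of $2\sum_i\xi_i-\xi^TG\xi$ over $\xi\ge0$ satisfies $(G\xi)_i>1$ whenever $\xi_i=0$.

Conditions (R2) and (R3) are open conditions on $G$. Informally, (R1) says that the probes are on the verge of becoming support vectors, and that changing $t$ does not affect this to first order.

**Lemma 1.** *Suppose that $r=0$, (R2) and (R3) hold at $t=1$. Then, for all nearby $(t,x)$, the function $U$ is analytic and*
$$V=V_A+\Psi(r,M),\qquad\text{where}\quad V_A=C\sum_{i\in A}\nu_i(1-\eta_i^2)+\eta_A^TG_{AA}^{-1}\eta_A .$$

*Proof.* In the problem for $V$, drop the constraints $\alpha\ge0$ at the anchors. Fix the sum $\xi_i=\sum y\alpha$ over the examples at anchor $i$. The maximum of $\sum(2\alpha-\alpha^2/C)$ over these examples is attained at $\alpha=C(1-y\lambda_i)$, where $\lambda_i=\eta_i-\xi_i/(C\nu_i)$. It equals
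$$C\nu_i(1-\eta_i^2)+2\eta_i\xi_i-\xi_i^2/(C\nu_i).$$
By (3), the relaxed problem has value $V_A+\Psi(r,M)$. When $r=0$, its maximizer has $\xi_J=0$ and $\xi_A=G_{AA}^{-1}\eta_A$. By (R2) and continuity, the dropped constraints hold in a neighborhood.

In the problem for $U$, examples at the same node receive equal weight. So $U$ is the maximum in (R3). By (R3) the support $S$ of the maximizer is locally constant, and $U=\mathbf 1^TG_{SS}^{-1}\mathbf 1$. □

The next lemma provides the fold. We write $e_i$ for the unit vector of node $i$, and $\kappa_\pm=W(\pm e_{\rm in})$ at $t=1$. Thus $W(he_{\rm in})=\kappa_\pm h^2$ for $\pm h\ge0$.

**Lemma 2.** *There is a resting chain whose rightmost node is an anchor "out", with the following properties at $t=1$.*

1. *The functions $\kappa_\pm$ are smooth near the positions of the chain, and these positions are a regular zero of $(r,\partial_tr,\kappa_+-\kappa_-)$.*
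2. *There are $\mu_+,\mu_->0$ such that the maximizer for $W(he_{\rm in})$ has $\xi_{\rm out}=-\mu_\pm|h|$ for $\pm h\ge0$.*

*Proof.* We choose $L$ large, then $\varepsilon>0$ small, then $\nu$ large. The chain has ten anchors, each with $\nu$ examples, and two probes:

* anchors in $=-1$ and out $=2L$, both with mean label $0$;
* a *cluster* of eight anchors near $0$, with mean labels $\varepsilon,2\varepsilon,\dots,8\varepsilon$;
* a probe $z_1\in(-1/L,0)$ with label $-1$, and a probe $z_2$ near $L$ with label $+1$.

The cluster is positioned by a polynomial $p$ with $\deg p\le4$ and $p(0)=1$. Let
$$f_p(x)=e^{-x^2}x(x+1)(x-2L)\,p(x).$$
The $i$-th cluster node is the solution near $0$ of $f_p(x)=i\varepsilon$. It is analytic in $(\varepsilon,p)$, because $f_p(0)=0\ne f_p'(0)$. Thus $f_p$ equals the mean label at every anchor.

*Step 1: sufficient conditions for folding.* Let $\mathbf g(z)=(g_1(z,x_i))_{i\in A}$, and define
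$$w(z)=\mathbf g(z)^TG_{AA}^{-1}e_{\rm in},\qquad v(z)=c-\mathbf g(z)^TG_{AA}^{-1}\mathbf g(z)\in[1/C,\,c],\qquad q=w^2/v.$$
Then $(Te_{\rm in})_j=-w(z_j)$ and $M_{jj}=v(z_j)$. With $X$ denoting the cluster, define also
$$k(x,z)=g_1(x,z)-g_1(x,X)\,G_{XX}^{-1}\,g_1(X,z),$$
$$D(z)=k({\rm in},z)\,k(z,{\rm out})-k({\rm in},{\rm out})\big(k(z,z)+1/C\big).$$
Suppose that
$$w(z_1)>0,\quad w(z_2)>0,\quad D(z_1)<0<D(z_2),\quad q(z_1)=q(z_2).\tag{4}$$
Since $M_{12}^2<M_{11}M_{22}$, the equality in (4) gives
$$M_{12}\,w(z_1)/M_{11}<w(z_2),\qquad M_{12}\,w(z_2)/M_{22}<w(z_1).$$
These are the optimality conditions showing that the maximizer for $\Psi(hTe_{\rm in},M)$ is
$$\big(-hw(z_1)/M_{11},\,0\big)\ \text{ for }h>0,\qquad\big(0,\,-hw(z_2)/M_{22}\big)\ \text{ for }h<0.$$
The inequalities are strict and persist for nearby positions. There, $\kappa_\pm$ are smooth and $\kappa_+-\kappa_-=q(z_1)-q(z_2)$.

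If $z_j$ is the active probe, then $\xi_{\rm out}=h(G_{SS}^{-1})_{\rm out,in}$ with $S=A\cup\{z_j\}$. Eliminate the cluster and apply Cramer's rule to the remaining $3\times3$ matrix. This shows that $(G_{SS}^{-1})_{\rm out,in}$ has the sign of $D(z_j)$. Hence (4) implies property 2.

*Step 2: a limit configuration.* Set $1/\nu=0$. Then $r_j=(-1)^j-(I_tf_p)(z_j)$, where $I_t$ denotes interpolation at the anchors by the functions $g_t(\cdot,x_i)$, $i\in A$.

Replace the eight evaluations at the cluster by the divided differences of orders $0,\dots,7$, in both arguments of the kernel. This change of basis leaves $I_t,w,v,k$ unchanged. Divided differences of analytic functions remain analytic when nodes merge. At $\varepsilon=0$ the ten new basis functions are linearly independent and span
$$\mathcal E_t=e^{-tx^2}\operatorname{span}\{1,x,\dots,x^7,e^{-2tx},e^{4Ltx}\}.$$
So their Gram matrix is invertible, and $I_tf_p,w,v,k$ extend to $\varepsilon=0$, jointly analytically in all variables. (Related limits are studied in [14].) At $\varepsilon=0$, the operator $I_t$ is Hermite interpolation in $\mathcal E_t$, with an eight-fold node at $0$ and simple nodes at $-1$ and $2L$.

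The kernel $g_1$ has the feature map $\big(e^{-x^2}(\sqrt2x)^j/\sqrt{j!}\big)_{j\ge0}$. Its derivatives of order at most $7$ at $0$ span the first eight coordinates. Therefore, at $\varepsilon=0$,
$$k(x,z)=e^{-x^2-z^2}E(2xz),\qquad E(u)=\sum_{j\ge8}u^j/j!\,.$$
By Taylor's theorem $E(u)>0$ for $u\neq0$. Also $E(-u)\sim u^7/7!$ as $u\to\infty$, and $|k|\le1$. Steps 3 and 4 take place in this limit configuration.

*Step 3: placing the probes.* The function $w\in\mathcal E_1$ has $w(-1)=1$, an eight-fold zero at $0$ and a zero at $2L$. By (Z) it has no further zeros, even counting multiplicity. So $w>0$ on $(-\infty,2L)\setminus\{0\}$.

Let $L\to\infty$. The ratio
$$\frac{k({\rm in},z)\,k(z,{\rm out})}{k({\rm in},{\rm out})}=e^{-2z^2}\,\frac{E(-2z)\,E(4Lz)}{E(-4L)}$$
tends to $0$ uniformly on $[-1/L,0]$. At $z=L$ it is asymptotic to $2^{-7}e^{2L^2}$. Since $k(z,z)+1/C\in[1/C,c]$, we have $D<0$ on $[-1/L,0]$ and $D(L)>0$ for large $L$.

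Next,
$$w(z)=\frac{k(z,{\rm in})\,k({\rm out},{\rm out})-k(z,{\rm out})\,k({\rm in},{\rm out})}{k({\rm in},{\rm in})\,k({\rm out},{\rm out})-k({\rm in},{\rm out})^2}.$$
Here $k({\rm in},{\rm in})$ is a positive constant, $k({\rm out},{\rm out})\to1$, and $k({\rm in},{\rm out})=O(L^7e^{-4L^2})$. Thus $w(-1/L)$ has order $L^{-8}$, whereas $w(L)=O(L^7e^{-L^2})$. For large $L$ we obtain
$$q(0)=0<q(L)<q(-1/L).$$

The function $q$ is analytic and non-constant, so it has finitely many critical values on $[-1/L,0]$. Choose $z_2$ near $L$ such that $q(z_2)$ is none of them, while $D(z_2)>0$ and $q(z_2)<q(-1/L)$. The intermediate value theorem gives $z_1\in(-1/L,0)$ with $q(z_1)=q(z_2)$. Then (4) holds and $q'(z_1)\ne0$.

*Step 4: removing the dependence on $t$.* The function $e^{-(t-1)x^2}f_p$ belongs to $\mathcal E_t$, so $I_t$ reproduces it. Evaluating and differentiating this identity at $t=1$ gives
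$$r_j=(-1)^j-f_p(z_j),\qquad\partial_tr_j=u_p(z_j),\qquad\text{where}\quad u_p=x^2f_p-I_1(x^2f_p).$$
Let $p_0$ be the polynomial of degree at most two with $p_0(0)=1$ and $f_{p_0}(z_j)=(-1)^j$ for $j=1,2$. Then $x^2f_{p_0}\in\mathcal E_1$, so $r=\partial_tr=0$ at $p_0$.

The map $p\mapsto(r,\partial_tr)$ is affine in the four free coefficients of $p$. We show that it is invertible. Let $\deg s\le4$ and $s(0)=0$, and suppose that $f_s$ and $u_s$ vanish at both probes. The function $e^{x^2}u_s$ lies in the span of the twelve functions $1,x,\dots,x^9,e^{-2x},e^{4Lx}$. It has twelve zeros: eight at $0$, and one at each of $-1,2L,z_1,z_2$. By (Z) it vanishes identically, which forces $\deg s\le2$. Since $s$ vanishes at $0,z_1,z_2$, we get $s=0$.

In the limit configuration $q$ does not depend on $p$. So the map
$$(p,z_1)\mapsto\big(r,\ \partial_tr,\ q(z_1)-q(z_2)\big)\tag{5}$$
has a zero with block triangular, invertible Jacobian.

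*Step 5: returning to a dataset.* By (S), this regular zero persists for a small rational $\varepsilon\in(0,1/8)$. Fix such an $\varepsilon$. By (S) again, the zero persists for all large $\nu$. The strict inequalities in (4) persist as well. Choose $\nu$ such that all anchor label counts $\nu(1\pm\eta_i)/2$ are integers.

For fixed $\varepsilon$ and $\nu$, the variables in (5) act only through the positions. The zero is therefore regular with respect to the positions. By Step 1 we obtain properties 1 and 2, and (R1). Condition (R2) holds because $|\eta_i|\le8\varepsilon<1$ and $G_{AA}^{-1}\eta_A$ stays bounded as $\nu\to\infty$.

For (R3), let $x^*$ be the rightmost cluster node and $S=\{{\rm in},x^*,z_2,{\rm out}\}$. With our order of choices, $G_{SS}$ is as close as we like to
$$\begin{pmatrix}1&1/e\\1/e&1\end{pmatrix}\oplus(c)\oplus(1).$$
Hence $\xi_S=G_{SS}^{-1}\mathbf 1$ is positive, and $\varphi=\sum_{i\in S}\xi_ig_1(\cdot,x_i)$ has derivative close to $-2/(e+1)$ on $[-1/L,1/L]$. We have $\varphi(x^*)=1-O(1/\nu)$. All nodes outside $S$ lie in this interval to the left of $x^*$, at distances from $x^*$ that stay bounded below as $\nu\to\infty$. So $\varphi>1$ at these nodes for large $\nu$. Thus $\xi_S$, extended by zero, is the maximizer and satisfies (R3). □

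We now connect copies of the fold.

**Lemma 3.** *There is a constant $B$, depending only on $C$, such that for every integer $m\ge0$ some resting chain has the following properties at $t=1$.*

1. *The number of examples, and the absolute values of the first two $t$-derivatives of $U$ and $V_A$, are at most $B(m+1)$.*
2. *There are a vector $a$ and a polynomial $\pi$ of degree at most two such that $\omega(h)=W(a+he_{\rm in})-\pi(h)$ alternates $2^m$ times.*

*Proof.* For $m=0$ take one anchor with one example of each label. It is resting and $W$ is quadratic, so we can arrange $\omega(h)=h$.

For the induction step, call the given chain the *tail*. Denote its function $W$ by $W^{\rm tail}$ and its leftmost node by ${\rm in}'$. Let $a$, $\pi(h)=\pi_0+\pi_1h+\pi_2h^2$ and $\omega$ be its data, with alternation points $h_0<\dots<h_N$, $N=2^m$. Shifting $a$ along $e_{{\rm in}'}$ and adjusting $\pi$, we may assume $h_0>0$.

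Place the fold of Lemma 2 to the left of the tail, with a gap $\Gamma$ between out and ${\rm in}'$. Put $\delta=e^{-\Gamma^2}$ and let $\Gamma\to\infty$. We measure positions in the fold relative to out, and positions in the tail relative to ${\rm in}'$. By translation invariance, this does not affect the regularity of zeros.

The closest pair across the gap dominates. That is, at $t=1$ the off-diagonal block of $G$ is
$$H=\delta\,\big(e_{\rm out}e_{{\rm in}'}^T+o(1)\big),$$
uniformly near the original relative positions. Its derivatives of any fixed order in $t$ and in the positions also tend to zero uniformly.

For the joined chain we impose the equations
$$r=0,\qquad\partial_tr=0,\qquad\kappa_++\delta^2\pi_2\mu_+^2=\kappa_-+\delta^2\pi_2\mu_-^2.\tag{6}$$
Here $\kappa_\pm$ are computed from the fold alone at its current positions, and $\mu_\pm$ are the fixed numbers of Lemma 2. As $\Gamma\to\infty$, this system converges in $C^1$ to the product of the system in Lemma 2 and the system (R1) of the tail. By (S), it has regular solutions converging to the original relative positions. We use these positions.

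Then (R1) holds. Conditions (R2) and (R3) hold for the block diagonal limit of $G$, and hence for large $\Gamma$. The $t$-derivatives of $U$ and $V_A$ converge to the sums of those of the two parts. So each quantity in property 1 grows by at most a constant determined by the fold.

Let $\tilde a=(\tfrac12\delta^2\pi_1e_{\rm out},\ \delta a)$. Maximizing over the tail coordinates and using homogeneity gives
$$W(\tilde a+he_{\rm in})=\max_\xi\Big(2h\xi_{\rm in}-\xi^TG^{\rm fold}\xi+\delta^2\theta_\Gamma(\xi)\Big),$$
$$\theta_\Gamma(\xi)=\pi_1\xi_{\rm out}+W^{\rm tail}\big(a-H^T\xi/\delta\big),$$
where $\xi$ ranges over the feasible vectors of the fold.

Fix $h$ with $\pm h>0$. Let $\xi'$ be the maximizer without the term $\delta^2\theta_\Gamma$, and $\xi''$ the maximizer with it. Then
$$\delta^2\theta_\Gamma(\xi')\le W(\tilde a+he_{\rm in})-\kappa_\pm h^2\le\delta^2\theta_\Gamma(\xi'').$$
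Both $\xi'$ and $\xi''$ converge to the maximizer in Lemma 2, because $\tilde a\to0$ and $G$ tends to its block diagonal limit. So both values of $\theta_\Gamma$ converge to
$$-\pi_1\mu_\pm|h|+\pi(\mu_\pm|h|)+\omega(\mu_\pm|h|)=\pi_0+\pi_2\mu_\pm^2h^2+\omega(\mu_\pm|h|).$$
Let $\kappa$ be the common value of the two sides of the last equation in (6). We conclude that
$$W(\tilde a+he_{\rm in})-(\kappa h^2+\delta^2\pi_0)=\delta^2\big(\omega(\mu_\pm|h|)+o(1)\big).$$
The subtracted polynomial is the same for both signs of $h$. For large $\Gamma$, the difference alternates at the $2N+1$ points
$$-h_N/\mu_-<\dots<-h_1/\mu_-<h_0/\mu_+<\dots<h_N/\mu_+ .\qquad\square$$

## 4 Multi-Modality Theorems

It remains to let the kernel width play the role of $h$, and to cancel the smooth background of the objective, including the contribution of the radius.

**Theorem 4.** *For every $0<C<\infty$ there is a constant $B_C$ with the following property. Let $\mathcal D$ be a dataset in $\mathbb R^n$, $n\ge1$, with equally many examples of each class, possibly none. Let a line segment of positive length, a tolerance $\Delta>0$ and an integer $m\ge1$ be given. Then one can add at most $B_Cm$ examples on the segment such that $R^2/\gamma^2$ has at least $2^m$ local minima in an interval $[\sigma_0,(1+\Delta)\sigma_0]$ with $\sigma_0<\Delta$. This remains true under all sufficiently small perturbations of the inputs.*

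*In particular, for every $\ell\ge B_C$, some dataset of at most $\ell$ examples on the real line has at least $2^{\lfloor\ell/B_C\rfloor}$ local minima.*

*Proof.* It suffices to make $R^2/\gamma^2$ minus a constant alternate $2^m$ times with $O(m)$ added examples, and then to replace $m$ by $m+2$. Let $\ell_0$ be the size of each class of $\mathcal D$.

*Step 1: driving the chain by $t$.* Take the chain of Lemma 3. Fix the vectors $\bar a=Ta$ and $d=Te_{\rm in}$, computed at its positions and at $t=1$. By (3), after changing the quadratic polynomial $\pi$, the function
$$\omega(h)=\Psi(\bar a+hd,M)-(\pi_0+\pi_1h+\pi_2h^2)$$
alternates at points $h_0<\dots<h_{2^m}$.

By (R1), for small $\rho>0$ there are positions $x^\rho$ with $r=0$ and $\partial_tr=\rho d$, which converge to the original positions as $\rho\to0$. Fix $\rho$ so small that $\rho^2|\pi_2|\le1$ and that the following persist at $x^\rho$:

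* the alternation of $\omega$, where $M$ is now taken at $x^\rho$;
* conditions (R2) and (R3), and the surjectivity of $\partial_xr$;
* the bounds of Lemma 3, with $B+1$ in place of $B$.

Choose $\dot x$ with $(\partial_xr)\dot x=\bar a$, and move the nodes to $x^\rho+\varepsilon\dot x$ for a new small parameter $\varepsilon>0$. At $t=1+\varepsilon h/\rho$ the residual is $\varepsilon(\bar a+hd)+o(\varepsilon)$. By Lemma 1, for each fixed $h$ the chain has
$$V=V_A+\varepsilon^2\Psi(\bar a+hd,M)+o(\varepsilon^2).\tag{7}$$
Here $V_A$ is evaluated at the current $t$ and positions, while $M$ is fixed.

*Step 2: compensating pairs.* Two examples at squared distance $\lambda>0$ have $U=2/(c+e^{-t\lambda})$ and $V=2/(c\pm e^{-t\lambda})$. The upper sign applies to equal labels. At $t=1$, the vector $(\partial_tV,\partial_t^2V)$ equals
$$\psi_\pm(\lambda)=\pm\frac{2\lambda e^{-\lambda}}{(c\pm e^{-\lambda})^2}\left(1,\ -\lambda\,\frac{c\mp e^{-\lambda}}{c\pm e^{-\lambda}}\right).$$
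The curve $\psi_+$ lies in the open fourth quadrant. It tends to the origin as $\lambda\to0$ and has non-constant direction, so it is not contained in a line. It therefore has linearly independent tangents at two parameters $\lambda_1^*,\lambda_2^*$. Put $\psi^*=\psi_+(\lambda_1^*)+\psi_+(\lambda_2^*)$. By the inverse function theorem there are a closed disc $\mathcal T$ centered at $0\in\mathbb R^2$ and continuous positive functions $\lambda_1,\lambda_2$ on $\mathcal T$ with
$$\psi_+(\lambda_1(\tau))+\psi_+(\lambda_2(\tau))=\psi^*+\tau.$$
The curve $\psi_-$ meets every ray in the open second quadrant. Hence $\psi^*+\vartheta\psi_-(\lambda_0)=0$ for some $\vartheta,\lambda_0>0$. All these choices depend only on $C$.

For an integer $N\ge m$ and $\tau\in\mathcal T$, form the separated union of

* the chain,
* $\ell_0$ single positive examples,
* $N$ equally labeled pairs at each of the squared distances $\lambda_1(\tau)$ and $\lambda_2(\tau)$,
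* $\lfloor\vartheta N\rfloor$ oppositely labeled pairs at squared distance $\lambda_0$.

Add the label-reversed copy of this union, so that (2) applies. Let $U$ and $V$ now refer to one half, and let $V^0$ be $V$ with the contribution of the chain replaced by $V_A$. Put $Z=2c-1/U\in[c,2c]$ and $F^0=ZV^0$. Then $R^2/\gamma^2=ZV$, and $F^0$ is smooth near $t=1$.

*Step 3: canceling the background.* The following estimates hold at $t=1$ for all small $\varepsilon$ and all $\tau\in\mathcal T$, with constants depending only on $C$. We have $U=\Omega(N+\ell_0)$ and $V^0=O(N+\ell_0)$. The first two $t$-derivatives of $U$ and $V^0$ are $O(N)$. So those of $Z$ are $O(1/(N+\ell_0))$, and
$$\frac{(\partial_tF^0,\partial_t^2F^0)}{Z}=(\partial_tV^0,\partial_t^2V^0)+O(1)=N\tau+O(m).$$
We want to solve
$$\frac{(\partial_tF^0,\partial_t^2F^0)}{Z}+(\varepsilon\rho\pi_1,\ 2\rho^2\pi_2)=0.\tag{8}$$
For small $\varepsilon$, the left side is $N\tau+\Xi(\tau)$ with $\Xi$ continuous and $\|\Xi\|=O(m)$. Take $N$ to be a sufficiently large constant multiple of $m$. Then $\tau\mapsto-\Xi(\tau)/N$ maps $\mathcal T$ into itself. Brouwer's fixed point theorem gives a solution $\tau(\varepsilon)$ of (8) for every small $\varepsilon$.

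Now let $\varepsilon\to0$ with $\tau=\tau(\varepsilon)$. The derivatives $\partial_tZ$ and $\partial_t^3F^0$ are bounded near $t=1$, uniformly in $\varepsilon$ and $\tau$. Taylor's theorem, (7) and (8) give, at $t=1+\varepsilon h/\rho$,
$$\begin{aligned}R^2/\gamma^2&=F^0(1)+\varepsilon^2Z(1)\big(\Psi(\bar a+hd,M)-\pi_1h-\pi_2h^2+o(1)\big)\\&=F^0(1)+\varepsilon^2Z(1)\,\pi_0+\varepsilon^2Z(1)\big(\omega(h)+o(1)\big).\end{aligned}$$
The first two terms do not depend on $h$. For small $\varepsilon$, the quotient minus this constant therefore alternates at the points $t_i=1+\varepsilon h_i/\rho$. Fix $\varepsilon$ so small that, in addition, the corresponding widths differ by a factor of at most $1+\Delta$.

*Step 4: embedding.* Apart from the $2\ell_0$ single examples, we have used $O(m)$ examples. Place their blocks on a line, so far apart that the alternation persists, and move coinciding inputs slightly apart. Scale this arrangement by a factor $s>0$, and put it on the given segment at an interior point that is not an input of $\mathcal D$.

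At the parameters $t_i/s^2$, the kernel entries among the added examples do not depend on $s$. All off-diagonal entries involving $\mathcal D$ tend to zero as $s\to0$. So for small $s$ the examples of $\mathcal D$ take the place of the single examples, the alternation persists, and the widths are below $\Delta$. Stability under perturbations follows from continuity. □

The exponent in Theorem 4 can be improved by at most a logarithmic factor, whatever the dimension.

**Theorem 5.** *For every $0<C<\infty$ and every dataset of $\ell$ examples containing both classes, $R^2/\gamma^2$ has at most $2^{O(\ell\log\ell)}$ local minima. The implied constant is absolute.*

*Proof.* Fix a non-empty candidate support $S$ for problem (1). The optimality equations are
$$\sum_{j\in S}y_iy_jK_{ij}\alpha_j+y_ib=1\quad(i\in S),\qquad\sum_{j\in S}y_j\alpha_j=0.$$
They have a unique solution $(\alpha_S,b)$ for every $t>0$, because $K$ is positive definite. By Cramer's rule, each $\alpha_j$ and each slack of an example outside $S$ is a quotient of two sums of at most $\ell^{O(\ell)}$ real exponentials in $t$, with non-vanishing denominator. The solution is optimal exactly if these quantities are non-negative, and then $1/\gamma^2=\sum_j\alpha_j$. The same statements hold for $U$, with the system $K_{SS}\alpha_S=\mathbf 1$.

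For both problems and all $S$, mark the zeros of all these numerators that do not vanish identically. By (Z) there are at most $\ell^{O(\ell)}$ marks. On each remaining open interval, one support stays optimal for each problem. There, $R^2/\gamma^2$ is a quotient of exponential sums with at most $\ell^{O(\ell)}$ terms. By (Z), its derivative vanishes identically or has at most $\ell^{O(\ell)}$ zeros. This leaves at most $\ell^{O(\ell)}$ monotone pieces in total. □

For the polarization, the line is already as bad as any other input space, up to a constant factor.

**Theorem 6.** *In every dimension, the polarization of $\ell$ examples has at most $\ell^2/4$ local maxima. For every integer $m\ge2$, some dataset of $12m-6$ examples on the real line has at least $(m^2-3)/2$ local maxima.*

*Proof.* The derivative $\partial_tP$ is a sum of at most $\binom\ell2$ exponentials. By (Z) it vanishes identically or has fewer than $\binom\ell2$ zeros. Maxima and minima alternate, which gives the upper bound.

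A *dipole* with center $x$ and weight $w\in\mathbb R$ consists of a positive example at $x+\varepsilon w/2$ and a negative example at $x-\varepsilon w/2$. As $\varepsilon\to0$, a family of dipoles contributes to $P$ a constant plus
$$\varepsilon^2\sum_{i,j}w_iw_j\,\chi_t(x_i-x_j)+o(\varepsilon^2),\qquad\chi_t(d)=(2t-4t^2d^2)\,e^{-td^2}.$$
Take two groups of centers,
$$\{0,-1,\dots,-(m-1)\}\qquad\text{and}\qquad\{m^2+jm:\ 0\le j<m\},$$
and give center $x$ the weight $(-e^\Lambda)^{|x|}$. Every integer $d\in[m^2,2m^2)$ occurs exactly once as a distance between the groups. So the cross terms sum to
$$\Sigma(t)=2\sum_{d=m^2}^{2m^2-1}(-1)^d\,(2t-4t^2d^2)\,e^{\Lambda d-td^2}.$$
Let $d_0$ be an integer in the same range, and $t=\Lambda/(2d_0)$. The exponent is then $\Lambda d_0/2-\Lambda(d-d_0)^2/(2d_0)$. For large $\Lambda$ the term $d=d_0$ dominates, and $\Sigma(t)$ has sign $(-1)^{d_0+1}$. Fix such a $\Lambda$. Then $\Sigma$ alternates $m^2-1$ times.

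We cancel all other terms by separated blocks. Only $2m-2$ distinct positive distances occur within the groups. If distance $d$ contributes $2b_d\chi_t(d)$, add a block of two dipoles at distance $d$ with weights $1$ and $-b_d$.

What remains is the diagonal term $2t\varepsilon^2Q$, where $Q$ is the sum of the squared weights of all dipoles. Add a block of two positive examples at distance $\varepsilon\sqrt Q$. It contributes a constant minus $2t\varepsilon^2Q+o(\varepsilon^2)$.

Altogether we have $4m+4(2m-2)+2=12m-6$ examples, and $P(t)=\text{const}+\varepsilon^2(\Sigma(t)+o(1))$. For small $\varepsilon$, the polarization minus this constant alternates $m^2-1$ times. □

The kernel target alignment is also on the polynomial side. With $Y=\sum_{i,j}K_{ij}^2$, its derivative has the sign of $2Y\partial_tP-P\partial_tY$. This is a sum of $O(\ell^4)$ exponentials, so by (Z) the alignment has $O(\ell^4)$ local optima.

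## 5 Conclusion

The two criteria that obey the same boundary law in [3] differ exponentially in their worst-case number of local optima, already for one input variable and one kernel parameter. Theorem 4 also quantifies the warning of [3] about insignificant properties of the data. Adding $O(\log\ell)$ examples to a balanced dataset can give the radius margin quotient more local optima than polarization or alignment can have on any dataset of the resulting size. These optima lie at widths that are arbitrarily small relative to the original data, though not relative to the distances among the added examples.

The results concern the number of optima, not their depth or their frequency on random samples. Exponentially many minima cannot all be deep. If two kernel matrices differ by $\epsilon$ in spectral norm, then each is at most $1+C\epsilon$ times the other in the semidefinite order. Both $R^2$ and $\gamma^2$ are homogeneous in $K$ and monotone in this order, and every off-diagonal entry of $K$ moves monotonically within $(0,1)$. Hence $\log(R^2/\gamma^2)$ has total variation at most $C\ell^2$ over all widths.

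Two questions remain open. One is the logarithmic gap between the exponents in Theorems 4 and 5. The other is the hard margin case on the line, since Lemma 2 uses $1/C>0$.
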